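# Communication-Optimal Federated Learning with Stateless Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning is slow when the clients are heterogeneous and few of them take part in each round. FedACG addresses this difficulty with stateless clients and one model-sized message in each direction. Its non-convex guarantee, however, has a client-sampling error of order $T^{-1/2}$ after $T$ rounds, and it assumes exact real-valued messages. Under the same assumptions, we determine the trade-off among rounds, broadcast bits and upload bits. Our algorithm lowers the client-sampling error to order $\min\{(ST)^{-2/3},\sqrt N/(ST)\}$ when $S$ of $N$ clients participate. It uses stateless clients, one uploaded bit per coordinate, and a single broadcast of $\log_2(LD/\epsilon^2)+20$ bits per coordinate, where $L$ is the smoothness constant, $D$ the initial gap and $\epsilon$ the target gradient norm. It also handles shorter uploads. In high dimension and for small $\epsilon$, we prove matching lower bounds for arbitrary stateless protocols. The number of rounds is optimal up to a constant factor for every upload length above a logarithmic threshold, and the broadcast length is optimal up to an additive constant per coordinate.

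## 1. Introduction

In federated learning [1], a server trains a model on data that stay with remote clients. The clients are often small devices that connect rarely and over slow links. A practical method should therefore use few rounds, send short messages, and require no client memory between rounds.

FedAvg [1] needs no client memory and exchanges a single vector, but it suffers from heterogeneous data. Kim, Kim and Han [2] proposed FedACG, which keeps both properties and folds the server momentum into the broadcast model. Their main theorem gives a non-convex rate in which client sampling contributes order $\epsilon^{-4}$ rounds.

Two questions remain. First, the known methods with a smaller sampling error send additional vectors or store a vector for every client, and it is unclear whether this is necessary. Second, counting vectors does not measure communication, because a real vector can hold any amount of information. We would like to know what is achievable with a given number of bits in each direction.

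We answer both questions with Federated learning with Nested Rounding (FedNR). The server maintains successively coarser roundings of the model, and clients estimate the gradient difference between two adjacent roundings. Such a pair is a coarse model together with one more digit, so it costs about as much to transmit as one model. Coarse roundings change rarely, so the estimates that need many clients are reused for many steps.

Our contributions are the following.

- We improve Theorem 1 of [2] under its assumptions, with stateless clients and a single broadcast. The bound also improves on those of FedVARP [3] and SCAFFOLD-M [4], and it holds under hard limits on the length of every message.
- We prove that uploads of $u<d$ bits in dimension $d$ multiply the noise and heterogeneity terms by exactly the order $d/u$. The lower bound allows arbitrary encodings and arbitrary adaptive local computation.
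- We determine the shortest possible broadcast up to a constant number of bits per coordinate, and the smallest total download up to a constant factor. FedNR attains both together with the optimal number of rounds.

Section 2 reviews earlier work. Section 3 presents the algorithm and its guarantee, Section 4 gives the lower bound, and Section 5 concludes. The proofs are in the supplementary material.

## 2. Related Work

One line of research removes the effect of heterogeneity by storing a vector for each client. SCAFFOLD [5] and SCAFFOLD-M [4] keep it on the client, while FedVARP [3] keeps it on the server. Another line evaluates each client at two models. MimeMVR [6] and CE-LSGD [7] obtain a $T^{-2/3}$ sampling error in this way, and SCAFFOLD-M-VR [4] obtains a $\sqrt N/(ST)$ term. These three methods send several vectors and assume that the individual sample losses are smooth, which [2] does not. GHBM [8] allows stateless clients, but it broadcasts an additional vector and is analyzed under cyclic participation.

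A separate line shortens the messages. QSGD [9] and FedPAQ [10] quantize uploads, and MARINA [11] compresses gradient differences. Error feedback can remove the compression factor from the leading noise term [12] and can compress the broadcast [13], but it relies on client memory.

Our algorithm borrows several ideas. Refreshing gradient differences on nested time scales is due to Zhou, Xu and Gu [14], and distributing the error over levels follows multilevel Monte Carlo [15]. We also use normalized steps as in SPIDER [16], a final selection step as in [17], randomized rounding [9], and the Horvitz–Thompson estimator [18]. What we add is to tie each time scale to a numerical precision.

On the lower-bound side, we build on the chain functions of Carmon et al. [19] and the smooth selection of the active link by Arjevani et al. [20]. Peng, Tang and Jia [21] proved the $\sqrt N$ oracle bound for individually smooth finite sums by giving every component a weak hint about each hidden direction, and we use this idea. Huang et al. [22] prove non-convex lower bounds under compression for zero-respecting methods and worst-case compressors. Bit lower bounds for general encodings are known for convex problems [23, 24]. Our information estimate combines the Fisher-information argument of Barnes, Han and Özgür [25] with the logarithmic Sobolev inequality [26], used as in [27]. To our knowledge, matching bounds in rounds and bits were not previously known for non-convex learning with stateless clients.

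## 3. Proposed Approach

### 3.1. Preliminaries

**Problem setup.** We minimize $\mathcal F=\frac1N\sum_{i=1}^N\mathcal F_i$ over $\mathbb R^d$, starting from $0$, where $\mathcal F(0)-\inf\mathcal F\le D$. An instance is *admissible* if it satisfies this bound and the three assumptions of [2]:

1. Each $\mathcal F_i$ is $L$-smooth.
2. Each call to the gradient oracle of a client uses fresh randomness, is unbiased, and has variance at most $\sigma^2$.
3. For all $x$, $\frac1N\sum_i\|\nabla\mathcal F_i(x)\|^2\le\sigma_g^2+B^2\|\nabla\mathcal F(x)\|^2$, where $B\ge1$.

The goal is an output $\hat\theta$ with $\mathbb E\|\nabla\mathcal F(\hat\theta)\|^2\le\epsilon^2$.

**Stateless protocols.** A *stateless $(T,b,u)$-protocol* runs for $T$ rounds. In each round, an ordered cohort of $S$ distinct clients is drawn uniformly and independently of the past. The server sends each member at most $b$ bits. Besides this message, the member knows only the problem parameters, its own index, the round number, its position in the cohort, and random seeds independent of the instance. It makes at most $K$ adaptive oracle calls, replies with $u$ bits, and forgets everything. Computation is unrestricted. We call one position in one round a *slot*.

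Throughout, $c$ and $C$ denote positive universal constants, and
$$
\kappa=\frac{LD}{\epsilon^2},\qquad v=\frac{\sigma^2}{K\epsilon^2},\qquad H=\frac{\sigma_g}{\epsilon}+B^2,\qquad \omega=\max\Big\{1,\frac du\Big\}.
$$

**FedACG algorithm.** The FedACG server broadcasts $\theta+\lambda m$, where $m$ is its momentum. Each sampled client takes $K$ regularized SGD steps and returns its displacement. For fixed $\lambda$, Theorem 1 of [2] reaches the goal after
$$
O\left(\kappa\left[\frac vS+\Big(1-\frac SN\Big)\frac{\sigma_g^2}{S\epsilon^2}+\sqrt v+\frac{\sigma_g}{\epsilon}+B^2\right]\right)\tag{1}
$$
rounds with exact real-valued messages.

### 3.2. Federated learning with Nested Rounding (FedNR)

Put $\delta=\epsilon/32$ and $F_i(x)=(L/\delta^2)\mathcal F_i(\delta x/L)$. These functions are $1$-smooth, and their average $F$ has initial gap at most $1024\kappa$. Write $\bar\sigma_g=\sigma_g/\delta$ and $\varsigma^2=6\sigma^2/(K\delta^2)$.

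Let $n$ and $2^J$ be the least powers of two with $n\ge1024\kappa$ and $2^J\ge\bar\sigma_g+B^2$. We assume $H\le\kappa$, so that $2^J\le n$. Define the real number $j_*$ and the tolerances $\tau_j$ by
$$
2^{j_*}=\min\{2^J,\sqrt N\},\qquad \tau_j=\frac{2^{-j/8}+2^{-|j-j_*|/8}}{600}.
$$

**Nested rounding.** Let $R_j$ round to a nearest point of the lattice $\frac{2^j}{4\sqrt d}\mathbb Z^d$, so that $\|R_j(x)-x\|\le2^j/8$. The server keeps a rounding $a_j$ of the model and renews it every $2^j$ steps. The finest rounding $a_0$ is the model itself, and
$$
\nabla F(a_0)=\nabla F(a_J)+\sum_{j<J}\big(\nabla F(a_j)-\nabla F(a_{j+1})\big).
$$
The server stores an estimate of each term and refreshes it only when its points are renewed.

**Estimation from short replies.** The routine $\mathrm{Mean}(w_i;V,\tau)$ estimates $\frac1N\sum_iw_i$, where $w_i$ is a gradient of $F_i$ or a difference of two gradients. Its parameters $V\ge1$ and $\tau\le1$ control the relative and absolute errors. Set
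$$
Z=\frac{\varsigma^2}{\tau^2},\quad m=\min\{N,\lceil V+Z\rceil\},\quad r=\Big\lceil\frac{1+Z}{m}\Big\rceil,\quad \ell=\Big\lceil\log_2\Big(2+\frac Vm\Big)\Big\rceil .
$$
Let $\Theta$ be the least power of two with $\Theta\ge(17n^3+\varsigma^2+2d)/\tau$. Split the coordinates into as few blocks as possible of size at most $\lfloor u/(2\ell+8)\rfloor$. The routine averages $r$ repetitions of the following procedure, each starting in a new round.

1. Each block is assigned its own window of $\ell m$ consecutive slots. In all these rounds, the server broadcasts the point or pair that defines $w_i$.
2. A client estimates $w_i$ using $\lfloor K/2\rfloor$ oracle calls per point, which gives variance at most $\varsigma^2$. It projects the estimate onto the ball of radius $\Theta$ and keeps its assigned block $w\in\mathbb R^{d'}$.
3. The client finds the least power of two $s\ge\max\{\|w\|,1/\Theta\}$. It rounds each coordinate without bias to an adjacent multiple of $s2^{-\ell}/\sqrt{d'}$, and sends $s$ and the result.
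4. For each block, the server sums the first reply of every distinct client in the window. It divides by $N\pi$, where $\pi$ is the probability that a given client appears in that window.

**Algorithm 1 (FedNR).**

1. Set $x_0=0$. Draw $t',t''$ independently and uniformly from $\{0,\dots,n-1\}$.
2. For $t=0,\dots,n-1$:
   - For each $0\le j\le J$ with $2^j\mid t$, set $a_j=R_j(x_t)$.
   - For each $0\le j<J$ with $2^j\mid t$, set $\Delta_j=\mathrm{Mean}\big(\nabla F_i(a_j)-\nabla F_i(a_{j+1});\,4^j/\tau_j^2,\,\tau_j\big)$.
   - If $2^J\mid t$, set $\Delta_J=\mathrm{Mean}\big(\nabla F_i(x_t);\,64^2\cdot4^J,\,1/64\big)-\sum_{j<J}\Delta_j$.
   - Set $g_t=\sum_{j\le J}\Delta_j$ and $x_{t+1}=R_0(x_t-g_t/\|g_t\|)$, with $0/0=0$.
3. Run $\mathrm{Mean}(\nabla F_i(x);\,n2^J,\,1)$ at $x=x_{t'}$ and at $x=x_{t''}$. Let $\hat x$ be the point whose estimate has the smaller norm, and return $\hat\theta=\delta\hat x/L$.

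### 3.3. Discussion

The schedule is deterministic, so a client reads its task from its slot, and the whole cohort receives the same message. The server stores $O(\log(2\kappa))$ vectors and the indices seen in the current window. It stores no vector for any individual client.

**Comparison with FedACG.** Both methods place information about the past trajectory in a single broadcast. FedACG adds it to the model, so a client cannot separate the two. FedNR sends a coarse point and a short correction, so the client can evaluate both points and cancel most of its own bias. FedNR spends the $K$ oracle calls on minibatches. Section 4 shows that local steps cannot improve the worst-case order in the regime covered there.

### 3.4. Convergence analysis of FedNR

We now state the guarantee, which is proved in Section A.

**Theorem 1 (Convergence for non-convex functions).** *Suppose that $K\ge2$, $H\le\kappa$ and $u\ge C\log(2d\kappa(1+v))$. On every admissible instance, FedNR satisfies $\mathbb E\|\nabla\mathcal F(\hat\theta)\|^2\le\epsilon^2$. It is a stateless $(T,b,u)$-protocol with*
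$$
T\le C\kappa\left[1+\frac{\omega}{S}\Big(v+\min\{H,\sqrt N\}\Big)\right],\qquad b\le d(\log_2\kappa+20).
$$
*If Assumption 3 is replaced by $\frac1N\sum_i\|\nabla\mathcal F_i(0)\|^2\le(LD/\epsilon)^2$, the same holds with $H:=\kappa\ge1$ and $2^J:=n$.*

The condition $H\le\kappa$ holds for all small $\epsilon$. Solving for $\epsilon$, subject to the side conditions, gives
$$
\mathbb E\|\nabla\mathcal F(\hat\theta)\|^2\le O\left(\sqrt{\frac{\omega LD\sigma^2}{SKT}}+\min\Big\{\Big(\frac{\omega LD\sigma_g}{ST}\Big)^{2/3}+\frac{\omega B^2LD}{ST},\ \frac{\omega\sqrt NLD}{ST}\Big\}+\frac{LD}{T}+LD\,2^{-b/d}\right).
$$

The table compares guarantees that do not assume smooth sample losses. The FedVARP entry follows from Theorem 2 of [3] with tuned step sizes.

| Method | Order of rounds, divided by $\kappa$ | Vector stored per client | Messages |
|---|---|---|---|
| FedACG [2] | the bracket in (1) | none | one real vector each way |
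| FedVARP [3] | $1+v/S+N/S^{3/2}$ | on the server | one real vector each way |
| SCAFFOLD-M [4] | $1+v/S+N^{2/3}/S$ | on the client | several real vectors |
| FedNR, $u=d$ | $1+v/S+\min\{H,\sqrt N\}/S$ | none | $d(\log_2\kappa+20)$ bits down, $d$ bits up |

## 4. Lower Bound

Call a round *$b_0$-long* if the server sends more than $b_0$ bits to some client in it. Theorem 2 bounds the number of long rounds, so it constrains the rounds and the message length together.

**Theorem 2 (Lower bound for stateless protocols).** *Let $h=\min\{\sigma_g/\epsilon,\sqrt N\}$. Suppose that $C\le h\le\kappa$ and $d\ge C\kappa\log^2(\kappa NKT)$. Consider any stateless $(T,b,u)$-protocol, with any $K,u\ge1$, that achieves $\mathbb E\|\nabla\mathcal F(\hat\theta)\|^2\le\epsilon^2$ on all admissible instances. Each of the following occurs with positive probability on some admissible instance.*

1. *At least $c\kappa(1+\omega v/S)$ rounds are $d(\log_2\kappa-C)$-long.*
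2. *At least $c\kappa\omega h/S$ rounds are $d(\log_2(\kappa/h)-C)$-long.*

Define the *total download* as the sum, over the rounds, of the length of the longest server message.

**Corollary 3.** *Let $K\ge2$, $N\ge C$ and $\max\{C,B^2\}\le\sigma_g/\epsilon\le\kappa^{2/3}$, and let $u$ be as in Theorem 1. Consider the protocols that satisfy the dimension condition of Theorem 2, with $d$ large enough that FedNR is one of them. Their optimal worst-case costs are:*

- *rounds: $\Theta(T_*)$, where $T_*=\kappa\big[1+\frac{\omega}{S}(v+h)\big]$;*
- *longest server message: $d\log_2\kappa\pm O(d)$ bits;*
- *total download: $\Theta(T_*d\log\kappa)$ bits.*

*FedNR attains all three at once.*

*Proof.* Here $H\le2\sigma_g/\epsilon\le\kappa$ and $\log(\kappa/h)\ge\frac13\log\kappa$. Combine Theorems 1 and 2. ∎

The proof of Theorem 2 is in Section B. The hard objective is a sequence of locks, all placed at one hidden location. Half of the clients can find this location and test a key. The other half hold weak hints about the keys, but they see a hint only after the server has told them the location, which takes a long message. Each key has nearly $d$ coordinates, so assembling it from weak hints takes many uploaded bits.

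## 5. Conclusion

Stateless clients and a single model-sized broadcast suffice for a faster rate than the one proved for FedACG. In high dimension and for small $\epsilon$, FedNR is simultaneously optimal in rounds, broadcast length and total download. The algorithm needs the problem parameters and at least two oracle calls per client. We have not optimized the constants or run experiments. We do not claim optimality in low dimension, or for the dependence on $B$ when $B^2>\sigma_g/\epsilon$.

# Supplementary Material

## A. Convergence of FedNR

We use the units of Section 3.2 and write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### A.1. Preliminary Lemmas

**Lemma 1 (counting lattice points).** *At most $(5\rho+3)^d$ points of $\mathbb Z^d$ have norm at most $\rho\sqrt d$.*

*Proof.* The unit cubes centered at these points have disjoint interiors and lie in the ball of radius $(\rho+\frac12)\sqrt d$. That ball has volume at most $(\sqrt{2\pi e}\,(\rho+\frac12))^d$. ∎

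**Lemma 2 (accuracy and cost of Mean).** *Let $Q^2=\frac1N\sum_i\|w_i\|^2\le17n^3$. Suppose that $u\ge2\ell+8$ and $u\ge2\lceil\log_2(2\log_2\Theta+1)\rceil$. Then each reply fits in $u$ bits. Conditionally on the past, the root mean square error of $\mathrm{Mean}(w_i;V,\tau)$ is at most $2Q/\sqrt V+4\tau$. The number of rounds is at most*
$$
1+\frac{C\omega}{S}\Big(ZV^{1/4}+\min\{V,N^{3/4}V^{1/4}\}\Big).
$$

*Proof.* **Length.** In grid units, a rounded block has norm at most $(2^\ell+1)\sqrt{d'}$. By Lemma 1 it needs at most $(\ell+4)d'\le u/2$ bits. The scale $s$ has at most $2\log_2\Theta+1$ possible values, so it fits in the other half.

**Error.** Consider a window that has $s_1,s_2,\dots$ slots in successive rounds. Then $1-\pi=\prod_k(1-s_k/N)\le e^{-\ell m/N}$, and therefore
$$
\frac1{N\pi}\le\frac1N+\frac1{\ell m}\le\frac2m,\qquad
\frac{1-\pi}{N\pi}\le\frac1{N(e^{\ell m/N}-1)}\le\frac1V,\qquad
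\frac{4^{-\ell}}{N\pi}\le\frac2V.\tag{2}
$$
For the middle bound, use $e^x-1\ge x$ if $m\ge V$. Otherwise $m=N$ and $e^\ell-1\ge V/N$.

Two given clients are both absent from the window with probability at most $(1-\pi)^2$. The covariance matrix of the inclusion indicators thus has diagonal $\pi(1-\pi)$ and equal nonpositive off-diagonal entries. It is positive semidefinite, so its common row sum is nonnegative. Hence its norm is at most $2\pi(1-\pi)$.

Let $X_i$ be the relevant block of the projected estimate of client $i$. Rounding adds variance at most $4^{-\ell}(\mathbb E\|X_i\|^2+\Theta^{-2})$. By the law of total variance, the server's estimate of this block has variance at most
$$
\frac{2(1-\pi)+4^{-\ell}}{N\pi}\cdot\frac1N\sum_i\mathbb E\|X_i\|^2+\frac1{N\pi}\Big(\frac1N\sum_i\operatorname{Var}X_i+\Theta^{-2}\Big).
$$
Apply (2) and sum over the blocks. Projection onto the ball increases neither the second moment nor the variance of the full vector. One repetition therefore has variance at most $4Q^2/V+8\varsigma^2/m+2d\Theta^{-2}$. Since $rm\ge Z$, the average of the repetitions has variance at most $4Q^2/V+9\tau^2$.

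Projection moves a vector $w$ by at most $\|w\|^2/\Theta$, so the bias is at most $(Q^2+\varsigma^2)/\Theta\le\tau$. The mean square error is at most $4Q^2/V+10\tau^2$, which gives the claim.

**Rounds.** There are at most $C\omega\ell$ blocks. If $r>1$, then $m=N\ge S$, so rounding each repetition up to whole rounds costs at most a factor of two. In all cases the routine uses at most $1+C\omega\ell^2rm/S$ rounds, and $rm\le m+1+Z$.

If $V\le N$, then $m\ge V$, $\ell\le2$ and $rm\le C(V+Z)$. If $V>N$, then $m=N$ and $\ell^2rm\le C(V/N)^{1/4}(N+Z)$. Both cases give the stated bound. ∎

### A.2. Convergence of FedNR for non-convex functions

*Proof of Theorem 1.* Every step has length at most $9/8$. The iterates from which $a_j$ and $a_{j+1}$ were rounded are at most $2^j$ steps apart. Hence
$$
\|x_t\|\le\tfrac98n,\qquad\|a_j\|\le\tfrac54n,\qquad\|a_j-a_{j+1}\|\le\tfrac32\,2^j.\tag{3}
$$
Smoothness gives $\|\nabla F(x)\|^2\le2(F(x)-\inf F)$. In particular $\|\nabla F(0)\|\le\sqrt{2n}$, so $\|\nabla F(x_t)\|\le4n$. By (3) and Assumption 3, every call to Mean has $Q^2\le17n^3$. All values of $V$ and $1/\tau$ are bounded by a fixed polynomial in $n$. The hypothesis on $u$ therefore allows us to apply Lemma 2 to every call.

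**Broadcast length.** The lattices are nested, so $a_j-a_{j+1}$ belongs to the lattice of level $j$. By (3) and Lemma 1, there are at most $(14n/2^j)^d$ possibilities for $a_{j+1}$ and at most $33^d$ for the difference. The pair needs at most $d(\log_2n-j+9)$ bits. A single iterate has at most $(26n)^d$ possibilities. Since $n<2048\kappa$, every broadcast fits in $d(\log_2\kappa+20)$ bits.

**Descent.** Let $e_t=g_t-\nabla F(x_t)$. We have $\langle\nabla F(x_t),g_t/\|g_t\|\rangle\ge\|\nabla F(x_t)\|-2\|e_t\|$, and the rounding error is at most $1/8$. Smoothness yields
$$
F(x_{t+1})\le F(x_t)-\tfrac78\|\nabla F(x_t)\|+2\|e_t\|+1.\tag{4}
$$
Put $\bar G=\frac1n\sum_{t<n}\|\nabla F(x_t)\|$ and $\bar E=\frac1n\sum_{t<n}\|e_t\|$. Summing (4) gives, on every sample path,
$$
\tfrac78\bar G\le2+2\bar E.\tag{5}
$$

**Estimation error.** Divide the steps into epochs of length $2^J$. Let $\varepsilon_j(t)$ be the error of the estimate $\Delta_j$ used at step $t$, for $j<J$. Suppose that $t$ lies in epoch $k$, which starts at step $t_k$. Let $A_k$ be the error of the direct estimate of $\nabla F(x_{t_k})$. Telescoping gives
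$$
e_t=A_k+\sum_{j<J}\big(\varepsilon_j(t)-\varepsilon_j(t_k)\big).
$$
By (3) and Lemma 2, $\|\varepsilon_j(t)\|_{L^2}\le7\tau_j$. The sum therefore has $L^2$ norm at most $14\sum_j\tau_j\le1$.

Write $\Gamma_k=\|\nabla F(x_{t_k})\|$. Conditionally on the history before epoch $k$, Lemma 2 bounds the root mean square of $A_k$ by
$$
Y_k=\frac1{64}\Big(4+\frac{2(\bar\sigma_g+B\Gamma_k)}{2^J}\Big).
$$
Let $G_k$ be the average gradient norm over epoch $k$. The gradient norm changes by at most $2$ per step. Averaging over the first $\lceil B\rceil\le2^J$ steps of the epoch gives $\Gamma_k\le2^JG_k/B+B$. Since $\bar\sigma_g+B^2\le2^J$, we obtain $Y_k\le(6+2G_k)/64$ on every sample path.

Split $\|A_k\|$ into its conditional mean and a martingale difference. This gives
$$
\Big\|\sum_k\|A_k\|\Big\|_{L^2}\le\Big\|\sum_kY_k\Big\|_{L^2}+\Big(\mathbb E\sum_kY_k^2\Big)^{1/2}\le2\Big\|\sum_kY_k\Big\|_{L^2}.
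$$
Consequently $\|\bar E\|_{L^2}\le1+(6+2\|\bar G\|_{L^2})/32$. Together with (5), this implies
$$
\|\bar G\|_{L^2}\le6,\qquad\|\bar E\|_{L^2}\le2.\tag{6}
$$

**Output.** By (4) and (6), $\mathbb E[F(x_t)-\inf F]\le6n$, so $\mathbb E\|\nabla F(x_t)\|^2\le12n$ for every $t$. Each of the two final calls thus has $\mathbb EQ^2\le\bar\sigma_g^2+12B^2n\le12n2^J$. Its error has $L^2$ norm at most $2\sqrt{12}+4<11$.

The indices $t',t''$ are independent of each other and of the trajectory. Since $\min\{a,a'\}^2\le aa'$ for $a,a'\ge0$,
$$
\mathbb E\min\{\|\nabla F(x_{t'})\|,\|\nabla F(x_{t''})\|\}^2\le\mathbb E\bar G^2\le36.
$$
The gradient norm at $\hat x$ exceeds this minimum by at most the sum of the two estimation errors. Hence $\|\nabla F(\hat x)\|_{L^2}\le28$, and $\|\nabla\mathcal F(\hat\theta)\|_{L^2}\le28\delta\le\epsilon$.

**Number of rounds.** There are $O(n)$ calls in total, which accounts for the leading $1$ in Lemma 2. Level $j<J$ is called $n/2^j$ times. Its remaining cost is at most $Cn\omega/S$ times
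$$
\varsigma^2\tau_j^{-5/2}2^{-j/2}+\tau_j^{-2}\min\{2^j,N^{3/4}2^{-j/2}\}
\le C\big(v\,2^{-3j/16}+2^{j_*}2^{-|j-j_*|/4}\big).
$$
The sum over $j$ is $O(v+2^{j_*})$.

For the other calls, use $\min\{V,N^{3/4}V^{1/4}\}\le\min\{V,\sqrt{NV}\}$. There are $n/2^J$ calls with $V=O(4^J)$ and two calls with $V=n2^J\le n^2$. Their remaining cost is $O(n\omega(v+2^{j_*})/S)$. Finally, $n=O(\kappa)$ and $2^{j_*}=O(\min\{H,\sqrt N\})$.

**Without Assumption 3.** Take $2^J=n$, so that there is one epoch. The direct estimate at $x_0$ has $Q\le32\kappa\le n$, so we may take $Y_k=6/64$. By smoothness and (3), the final calls have $Q\le3n$ and hence root mean square error at most $10$. Assumption 3 was used only for these calls, so the rest of the proof is unchanged. ∎

## B. Lower Bound for Stateless Protocols

### B.1. Preliminary Lemmas

We use four standard facts. Logarithms without a subscript are natural.

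- **(F1) Spherical caps.** If $w$ is uniform on the unit sphere of $\mathbb R^m$, $\|a\|\le1$ and $t>0$, then $\Pr(\langle w,a\rangle\ge t)\le e^{-mt^2/2}$.
- **(F2) Fano's inequality.** If an event about $(X,Y)$ has probability at most $p_0<1$ under the product of the marginals, its true probability is at most $(I(X;Y)+\log2)/\log(1/p_0)$.
- **(F3) Logarithmic Sobolev inequality [26].** For $\gamma=\mathcal N(0,I/m)$ and smooth positive $f$, $\operatorname{Ent}_\gamma(f)\le\frac1{2m}\int\|\nabla f\|^2/f\,d\gamma$. Here $\operatorname{Ent}_\gamma(f)=\int f\log(f/\int f\,d\gamma)\,d\gamma$.
- **(F4) Conditional Gaussian means.** If $G\sim\mathcal N(0,s^2I)$ and $\Pr(E)>0$, then $\|\mathbb E[G\mid E]\|^2\le2s^2\log(1/\Pr(E))$. This follows by applying Jensen's inequality to $e^{\langle a,G\rangle}$ given $E$ and optimizing over $a$.

In any dimension, put $\rho(z)=\sqrt{1+\|z\|^2}$ and $\Psi(z)=\nabla\rho(z)=z/\rho(z)$. The Jacobian of $\Psi$ is $(I-\Psi\Psi^\top)/\rho$, and its second derivative is bounded by a universal constant.

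**Lemma 3 (alignment).** *Let $\|w\|=1$ and $\alpha(z)=\langle w,\Psi(z)\rangle$. If $\alpha(z)\le1/2$ and $a\ge1$, then $\|\frac14\Psi(z)-a\nabla\alpha(z)\|\ge1/8$.*

*Proof.* Since $\nabla\alpha=(w-\alpha\Psi)/\rho$, the squared norm equals
$$
\frac{\|\Psi\|^2}{16}-\frac{a\alpha}{2\rho^3}+\frac{a^2\|w-\alpha\Psi\|^2}{\rho^2}.
$$
If $\alpha<-1/2$, all terms are nonnegative and the first is at least $1/64$. If $|\alpha|\le1/2$, then $\|w-\alpha\Psi\|\ge1-\alpha^2\ge3/4$. As $9a^2/16-a/4\ge1/16$, the expression is at least $(\|\Psi\|^2+\rho^{-2})/16=1/16$. ∎

### B.2. The hard instances

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$
\bar\chi=1-\chi,\qquad\varphi(t)=\chi(4t-1),\qquad\psi(t)=\int_{-\infty}^t\chi(8s-1)\,ds.
$$
The function $\varphi$ rises from $0$ to $1$ on $[1/4,1/2]$. The function $\psi$ vanishes below $1/8$ and has slope $1$ above $1/4$.

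Let $1\le M\le\kappa$ be the number of stages. Put $q=SKT$, $m=\lceil128\log(100qM)\rceil$ and $d_1=d-mM$. The dimension hypothesis gives
$$
d_1\ge d/2,\qquad mM\log_2M\le d,\qquad d_1\ge C\log(2qMN).\tag{7}
$$
Write $x=(y,z_1,\dots,z_M)$, with $y\in\mathbb R^{d_1}$ and $z_j\in\mathbb R^m$. Draw the following independently:

- a *location* $p$, uniform in the ball of radius $M$ in $\mathbb R^{d_1}$;
- *keys* $k_j\sim\mathcal N(0,I/d_1)$ in $\mathbb R^{d_1}$, with directions $\hat k_j=k_j/\|k_j\|$;
- *passwords* $w_j$, uniform on the unit sphere of $\mathbb R^m$.

Define
$$
\alpha_j=\langle w_j,\Psi(z_j)\rangle,\qquad\beta_j=\langle\hat k_j,\Psi(y-p)\rangle,\qquad s_j=\varphi(\alpha_{j-1})\,\bar\chi\Big(\sum_{l\ge j}\varphi(\alpha_l)\Big),
$$
where $\varphi(\alpha_0):=1$. The factor $s_j$ selects the stage after the last matched password. For universal constants $A,R\ge1$, to be fixed in Lemma 5, let
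$$
f_0=\sum_j\Big(\tfrac14\rho(z_j)-A\psi(\alpha_j)\Big),\qquad\vartheta=\bar\chi\Big(\frac{\|y-p\|}{R}-1\Big).
$$

There are $N_h=\lfloor N/2\rfloor$ *holders*, and the other clients are *guides*. Their losses are
$$
\begin{aligned}
\text{guide:}\quad&F_i=f_0+\frac N{N-N_h}\Big(\tfrac14\rho(y-p)-\sum_js_j\,\varphi(\beta_j)(1+\alpha_j)\Big),\\
\text{holder:}\quad&F_i=f_0-\frac N{N_h}\,\vartheta\sum_js_j\,\langle g_{ij},\Psi(y-p)\rangle .
\end{aligned}
$$
The *hints* $g_{ij}$ come in two families. Every $\xi$ below is an independent $\mathcal N(0,I/d_1)$ vector.

- **Family I**, with parameter $1\le\nu\le cN$. Here $g_{ij}=k_j+\sqrt\nu\,\xi_{ij}$, and all gradients are exact.
- **Family II**, with parameter $\nu>0$. Here $g_{ij}=k_j$. Each oracle call of a holder returns the gradient with every $g_{ij}$ replaced by a fresh $k_j+\sqrt{K\nu}\,\xi$. This is unbiased because the loss is affine in the hints. Guides receive exact gradients.

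Let $\bar g_j$ be the average hint of the holders, and let $c_1$ be a small universal constant. By Gaussian norm concentration and (7), an event $\mathcal E$ of probability at least $0.95$ has the following properties. In both families, $\max_j\|\bar g_j-\hat k_j\|\le c_1$. Moreover, $\max_{i,j}\|g_{ij}\|$ is at most $4\sqrt\nu$ in Family I and at most $2$ in Family II.

**Lemma 4 (regularity).** *Let $\Lambda=C\sqrt\nu$ in Family I and $\Lambda=C$ in Family II. On $\mathcal E$, each $F_i$ is $\Lambda$-smooth, $\|\nabla F_i-\nabla F\|\le\Lambda$ everywhere, and $F(0)-\inf F\le CM$. In Family II, the oracle variance is at most $CK\nu$.*

*Proof.* Let primes denote derivatives along a unit direction whose $z_l$-component is $e_l$. We first show that
$$
\sum_j\big(|s_j|+|s_j'|+|s_j''|\big)\le C.\tag{8}
$$
Each $\varphi_l=\varphi(\alpha_l)$ is a nonnegative function of $z_l$ with bounded Hessian. Thus $|\varphi_l'|\le C\sqrt{\varphi_l}\,\|e_l\|$ and $|\varphi_l''|\le C\|e_l\|^2$.

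At a given point, let $j_0\ge1$ be the least index with $\sum_{l\ge j_0}\varphi_l\le1$. For $j<j_0$, the function $s_j$ vanishes near that point. Also $\sum_{l\ge j_0-1}\varphi_l\le2$, so the Cauchy–Schwarz inequality gives $\sum_{l\ge j_0-1}(\varphi_l+|\varphi_l'|+|\varphi_l''|)\le C$. For $j\ge j_0$, the factor $\bar\chi(\sum_{l\ge j}\varphi_l)$ therefore has two bounded derivatives, and the product rule proves (8). The same argument proves (8) with the $\alpha_l$ treated as independent variables.

By (8), the value, gradient and Hessian of $\vartheta\sum_js_j\langle g_j,\Psi(y-p)\rangle$ are bounded by $C\max_j\|g_j\|$ for any vectors $g_j$. The corresponding bounds for the sum in the guide loss are universal constants. The Hessian of $f_0$ is block diagonal and bounded, and $f_0$ cancels in $F_i-F$. These facts prove the first two claims.

The gap bound follows from $f_0(0)-\inf f_0\le AM$, $\rho(p)\le M+1$ and $\|\bar g_j\|\le2$. The variance in Family II is at most $CK\nu\,\mathbb E\max_j\|\xi_j\|^2$, which is at most $CK\nu$ by (7). ∎

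**Lemma 5 (large gradient).** *For suitable $A$, $R$ and $c_1$, on $\mathcal E$ we have $\|\nabla F(x)\|\ge1/16$ whenever $\alpha_M\le1/2$.*

*Proof.* Replacing each $\bar g_j$ by $\hat k_j$ turns $F$ into
$$
F^\circ=f_0+\tfrac14\rho(y-p)-P,\qquad P=\sum_js_j\big(\vartheta\beta_j+\varphi(\beta_j)(1+\alpha_j)\big).
$$
By the preceding proof, this changes the gradient by at most $Cc_1\le1/16$. It suffices to show $\|\nabla F^\circ\|\ge1/8$. There are three cases.

*Case 1: $\|y-p\|\ge R$.* The gradients of $\vartheta$ and of all $\beta_j$ have norm at most $C/R$. Hence $\|\nabla_yF^\circ\|\ge\frac14\|\Psi(y-p)\|-C/R\ge1/8$ for large $R$.

*Case 2: some $\alpha_j$ lies in $[1/4,1/2]$.* Then $\nabla_{z_j}F^\circ=\frac14\Psi(z_j)-a\nabla\alpha_j$ with $a=A+\partial P/\partial\alpha_j\ge A-C$. Choose $A$ so that $a\ge1$, and apply Lemma 3.

*Case 3: neither of the above holds.* Let $j-1$ be the last index with $\alpha_{j-1}>1/2$, or let $j=1$ if there is none. Then $j\le M$ and $\alpha_j<1/4$. Near $x$ we have $P=\beta_j+\varphi(\beta_j)(1+\alpha_j)$. If $\beta_j\le1/2$, apply Lemma 3 to $y-p$ with $a=1+\varphi'(\beta_j)(1+\alpha_j)$. Otherwise $\varphi(\beta_j)=1$, and Lemma 3 applies to $z_j$ with $a=1+A\psi'(\alpha_j)$. ∎

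### B.3. Proof of Theorem 2

**Scaling.** Let $\lambda=32\epsilon\Lambda/L$ and $\mathcal F_i(\theta)=(L\lambda^2/\Lambda)F_i(\theta/\lambda)$. This multiplies gradients by $32\epsilon$. Take $M=\lfloor c\kappa/\Lambda\rfloor$. By Lemma 4, the scaled instance is admissible on $\mathcal E$ provided that
$$
M\ge1,\qquad32\epsilon\Lambda\le\sigma_g,\qquad\text{and, in Family II, }\ \nu\le cv.\tag{9}
$$
Assumption 3 then holds even with $B=1$. By Lemma 5, an output with $\alpha_M\le1/2$ has gradient norm at least $2\epsilon$. We continue in unscaled coordinates.

Put $b_0=d_1\log_2(M/(4R))$. By (7), $b_0\ge d(\log_2M-C)$. Call a message *short* if it has at most $b_0$ bits, and *long* otherwise.

**An idealized run.** For $j\le M$, the *level-$j$ oracle* is obtained by replacing $\varphi(\alpha_l)$ and $\psi(\alpha_l)$ by zero for all $l\ge j$, and replacing $\varphi(\beta_j)$ by zero. Level $M+1$ is the true oracle. At level $j$, the oracle of a guide depends only on $p$ and the stages before $j$. The oracle of a holder depends in addition on its own hints for stage $j$.

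The idealized run proceeds in phases $j=1,\dots,M$ and uses the same randomness as the true run. In phase $j$, queries are answered as follows.

- A holder with a long message is answered at level $j$.
- A holder with a short message is answered at level $j$ with $\vartheta$ replaced by zero.
- A guide is answered at level $j$ until it makes a query with $\beta_j\ge1/4$. That query, and its remaining queries in the round, are answered at level $j+1$.

Phase $j$ ends after the first round in which a guide makes such a query. The run stops after phase $M$ or round $T$, whichever comes first.

Let $r_0=\lfloor\nu\omega/(2048S)\rfloor$. A phase is *cheap* if it ends and at most $r_0$ of its rounds before the last one are $b_0$-long.

**Counting long rounds.** By Lemma 7 below, the expected number of cheap phases is at most $M/8$. By Markov's inequality, fewer than $M/2$ phases are cheap with probability at least $3/4$. Intersect this event with $\mathcal E$ and the event of Lemma 6 below. The intersection has probability more than $1/2$.

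On the intersection, there are two possibilities. If all phases end, the true run has at least
$$
\frac M2(r_0+1)\ge cM\Big(1+\frac{\nu\omega}{S}\Big)\tag{10}
$$
rounds that are $b_0$-long. Otherwise its output has scaled gradient norm at least $2\epsilon$. If the first possibility had probability zero, averaging over the admissible instances would give a mean squared gradient norm of at least $2\epsilon^2$. This contradicts the guarantee of the protocol. So the count (10) is reached with positive probability on some admissible instance.

**Choice of parameters.** For part 1, use Family I with $\nu=1$ and, if $v>0$, Family II with $\nu=cv$. In both cases $M=\Theta(\kappa)$, and (9) holds because $C\le h\le\kappa$. The larger of the two bounds (10) gives the claim.

For part 2, use Family I with $\sqrt\nu=c_2h$ for a small universal constant $c_2$. The conditions $1\le\nu\le cN$ and (9) follow from $C\le h\le\min\{\sigma_g/\epsilon,\sqrt N,\kappa\}$. Now $M=\Theta(\kappa/h)$, and (10) is at least $c\kappa\omega h/S$. ∎

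**Lemma 6 (coupling).** *With probability at least $0.95$, the true run agrees with the idealized run until the latter stops, and the output has $\alpha_M<1/8$ unless phase $M$ has ended.*

*Proof.* The runs can separate only if one of the following happens in the idealized run.

(a) *A query answered at level $j$ has $\alpha_l\ge1/8$ for some $l\ge j$.* Fix $l$ and one of the $q$ possible oracle calls. Whether this call is answered at a level at most $l$, and the query point in that case, are determined without reading $w_l$. The same is true of the output and $w_M$ when phase $M$ has not ended. By (F1), all these events, including the one for the output, have total probability at most $(q+1)Me^{-m/128}\le0.02$.

(b) *In some phase $j<M$, a guide query answered at level $j+1$ has $\beta_{j+1}\ge1/4$.* Such a query is determined without reading $k_{j+1}$. By (F1), the total probability is at most $qMe^{-d_1/32}$.

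(c) *A holder with a short message makes a query with $\|y-p\|\le2R$.* Fix all randomness except $p$. The idealized oracle of this holder does not involve $p$. Because the holder is stateless, its queries are determined by its slot, the phase and the message. All these choices together produce at most $qM2^{b_0+1}$ query points, and this set of points does not depend on $p$. Comparing volumes bounds the probability by
$$
qM2^{b_0+1}(2R/M)^{d_1}=2qM2^{-d_1}.
$$

By (7), the three bounds sum to at most $0.05$. ∎

**Lemma 7 (cost of a key).** *Each phase is cheap with probability at most $1/8$.*

*Proof.* Fix $j$ and write $k=k_j$. Condition on $p$, all cohorts, all seeds of the protocol, and all data and oracle noise of the stages before $j$. This determines the run up to the start of phase $j$, and $k$ is still $\mathcal N(0,I/d_1)$. If phase $j$ never starts, there is nothing to prove.

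Continue the run under the rules of phase $j$, but keep all guides at level $j$ and never end the phase. Let $\Pi$ list the replies of the holders that receive long messages in the first $r_0$ long rounds of this continuation. It contains at most $Sr_0$ replies.

The list $\Pi$ determines all guide queries up to and including long round $r_0+1$, or up to round $T$ if there is no such round. There are at most $q$ of these queries. If phase $j$ is cheap, one of them has $\beta_j\ge1/4$. Were $k$ independent of $\Pi$, this would have probability at most $qe^{-d_1/32}\le e^{-d/128}$, by (F1) and (7). Thus (F2) gives
$$
\Pr(\text{phase }j\text{ is cheap})\le\frac{128\,(I(k;\Pi)+\log2)}{d}.\tag{11}
$$

To bound the mutual information, group the stage-$j$ hints into *sources* $X_a$. In Family I, a source is the hint of one holder. In Family II, it consists of the $K$ noisy hints of one slot. Given $k$, the sources are independent. In both families, the score $U_a=\nabla_k\log f(X_a\mid k)$, where $f$ is the density of the source, has law $\mathcal N(0,(d_1/\nu)I)$.

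Each reply in $\Pi$ is a function of one source and the earlier replies, and the earlier replies determine which source is consulted next. Hence every event $\{\Pi=\pi\}$ is a product set in the sources. It follows that the sources remain independent given $(k,\Pi)$, and that
$$
\nabla_k\log\Pr(\Pi\mid k)=\sum_a\mu_a,\qquad\mu_a=\mathbb E[U_a\mid k,\Pi].
$$
For $a\ne a'$, conditional independence gives $\mathbb E\langle\mu_a,\mu_{a'}\rangle=\mathbb E\langle U_a,U_{a'}\rangle=0$. Apply (F3) to $k\mapsto\Pr(\Pi=\pi\mid k)$ and sum over the values $\pi$ of positive probability. This yields
$$
I(k;\Pi)\le\frac1{2d_1}\sum_a\mathbb E\|\mu_a\|^2.
$$

We bound the sum in two ways. First, apply (F4) to the concatenation of all scores. Since $\Pi$ takes at most $2^{Sr_0u}$ values,
$$
\sum_a\mathbb E\|\mu_a\|^2\le\frac{2d_1}{\nu}\,\mathbb E\log\frac1{\Pr(\Pi\mid k)}\le\frac{2d_1}{\nu}Sr_0u.
$$
Second, $\mu_a=0$ unless source $a$ is consulted. Given $k$, whether it is ever consulted is independent of $X_a$. By Jensen's inequality,
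$$
\sum_a\mathbb E\|\mu_a\|^2\le\frac{d_1^2}{\nu}\sum_a\Pr(a\text{ is consulted})\le\frac{d_1^2}{\nu}Sr_0.
$$
Together, the two bounds give
$$
I(k;\Pi)\le\frac{Sr_0\min\{u,d\}}{\nu}=\frac{Sr_0d}{\nu\omega}\le\frac d{2048}.
$$
By (11), the probability that phase $j$ is cheap is at most $1/16+128(\log2)/d\le1/8$. ∎
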